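# Strong completeness and the number of worlds in proofs for an infinitary logic of probabilistic counterfactuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic $\mathcal{PCO}^\omega$ combines probabilities, observations, interventionist counterfactuals and countable disjunctions. We give a strongly complete deduction system for it over recursive causal multiteams of finite signature, answering a question of Barbero and Virtema. Our main result concerns how many interventions ("worlds") one event in a proof must be allowed to combine, if all valid inferences about ordinary experiments are to be derivable. Consider any acyclic causal diagram on $n$ variables with finite ranges of size at least two, unrestricted hidden confounding, and all interventions available. The number lies between $c\tau/n^2$ and $n\tau$, for an explicit parameter $\tau$ and an absolute constant $c>0$. It is bounded independently of the ranges exactly when the diagram is an interval order. The parameter $\tau$ also gives upper and lower bounds on the size of the smallest linear program describing the experimental distributions.

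## 1 Introduction

Many results of causal inference are statements about experiments, while their proofs speak of events that no experiment can observe. The bounds of Balke and Pearl (1997), for instance, come from classifying individuals by how they would respond to several incompatible interventions. The status of such *cross-world* events is a long-standing matter of dispute (Dawid, 2000; Richardson and Robins, 2013). The dispute has a proof-theoretic side:

> If each probability in the premises and the conclusion of a valid inference refers to a single intervention, how many interventions must be combined in the events of its proof?

The logic $\mathcal{PCO}$ is a natural setting for this question, since its events may mix any number of observations and interventions. Barbero and Virtema (2023) gave an infinitary axiomatization for it, with a completeness proof that draws on a description of all the causal laws at once. They asked whether the extension $\mathcal{PCO}^\omega$ by countable disjunctions (Barbero and Sandu, 2024) has a strongly complete axiomatization. This language is uncountable, which obstructs the usual proofs of the Lindenbaum lemma (Bílková et al., 2018).

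We answer both questions for finite signatures. First we give a deduction system for $\mathcal{PCO}^\omega$ and prove a strong completeness theorem for each bound on the number of worlds per event (Theorem 5.1). Lifting the bound solves the problem of Barbero and Virtema (Corollary 5.2).

We then fix an acyclic diagram $G$ on $n$ variables, each with at least two values. Missing arrows are read as exclusion restrictions, hidden common causes are unrestricted, and every variable can be intervened upon. Put

$$\tau=\max_{\emptyset\ne S\subseteq \mathrm{Dom}}\ \min_{V\in S}\ \Big|\mathrm{Ran}\Big(\mathrm{PA}_V\setminus\bigcap_{U\in S}\mathrm{PA}_U\Big)\Big|. \tag{1}$$

Our main result (Theorem 6.7) is that $n\tau$ worlds per event suffice and $\Omega(\tau/n^2)$ are necessary. If the parent sets are linearly ordered by inclusion, the number needed is exactly the number of variables on a longest path. Adding sound schemes with at most $b$ events per instance lowers these numbers by a factor of at most $b$. The same construction bounds the size of every linear program that describes the experimental distributions (Theorem 6.10).

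The closest earlier work is that of Tian et al. (2006), who characterized interventional distributions in the absence of exclusion restrictions by inclusion–exclusion inequalities. Ibeling and Icard (2020) used a scheme of this kind, whose instances grow with the number of variables, to axiomatize an interventional language with arithmetic. Bonet (2001) showed that new instrumental inequalities appear as the ranges grow, and Finkelstein and Shpitser (2020) derived bounds from implications between worlds. We know of no earlier bounds on the number of worlds that such derivations need.

Our local models are analogues of the relaxations of Sherali and Adams (1990), and the main theorem parallels the treewidth characterization of local consistency by Atserias et al. (2007). The causal setting has two difficulties of its own. Variables may be binary, and an experiment reveals two responses together only if the first supplies the input that the second requires.

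## 2 Preliminaries

### 2.1 Basic notation

A **signature** $\sigma$ consists of a finite set $\mathrm{Dom}$ of $n\ge1$ variables and a finite nonempty range $\mathrm{Ran}(V)$ for each of them. For $\mathbf X\subseteq\mathrm{Dom}$, $\mathrm{Ran}(\mathbf X)$ is the set of assignments to $\mathbf X$, so $|\mathrm{Ran}(\emptyset)|=1$. A **world** is an assignment to a possibly empty set of variables, regarded as an intervention.

### 2.2 Causal multiteams and profiles

A **causal multiteam** $T$ consists of a finite multiset of assignments, called rows, and a function component $\mathcal F$. The latter gives each endogenous variable $V$ a non-constant function $\mathcal F_V$ of the other variables, and every row obeys these functions. The remaining variables are exogenous. All causal multiteams in this paper are **recursive**, that is, their dependency graphs are acyclic.

A **profile** is a family $r$ of functions $r_V:\mathrm{Ran}(\mathrm{Dom}\setminus\{V\})\to\mathrm{Ran}(V)$ with an acyclic dependency graph. The equations of a profile have a unique solution. For a world $w$, the profile $r[w]$ replaces $r_X$ by the constant $w(X)$ for each $X$ assigned by $w$. Its solution is the **outcome** of $r$ in $w$.

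The profile of a row $s$ has $r_V=\mathcal F_V$ for endogenous $V$, and $r_V$ constantly $s(V)$ for exogenous $V$. We sometimes allow $T$ to have further, **hidden** exogenous variables outside $\sigma$. Their values in $s$ are then substituted into the $\mathcal F_V$.

A **population** is a rational-valued probability distribution on profiles. A nonempty $T$ induces a population $P_T$ by counting rows.

### 2.3 Languages $\mathcal{CO}$ and $\mathcal{PCO}^\omega$

We write $[\mathbf X=\mathbf x]\alpha$ for the interventionist counterfactual. The language $\mathcal{CO}$ is given by

$$\alpha::=Y=y\mid Y\ne y\mid\alpha\wedge\alpha\mid\alpha\supset\alpha\mid[\mathbf X=\mathbf x]\alpha .$$

Whether a row satisfies $\alpha$ depends only on its profile $r$. Literals are evaluated at the solution of $r$, and $\wedge,\supset$ are classical. The formula $[\mathbf X=\mathbf x]\alpha$ holds if its antecedent is inconsistent, or describes a world $w$ with $r[w]\models\alpha$. We abbreviate $[X=x]X\neq x$ by $\bot$, $\alpha\supset\bot$ by $\neg\alpha$, and $\neg\bot$ by $\top$, and define $\vee$ as usual.

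An **atom** is a literal, or has the form $\Pr(\beta)\triangleright\epsilon$ or $\Pr(\beta)\triangleright\Pr(\gamma)$. Here $\beta,\gamma\in\mathcal{CO}$, $\triangleright\in\{\ge,>\}$ and $\epsilon\in[0,1]\cap\mathbb Q$. A literal $\ell$ used as an atom is treated throughout as $\Pr(\ell)\ge1$. The language $\mathcal{PCO}^\omega$ is given by

$$\varphi::=\eta\mid\varphi\wedge\varphi\mid\textstyle\bigsqcup_{i\in I}\varphi_i\mid\alpha\supset\varphi\mid[\mathbf X=\mathbf x]\varphi,$$

where $\eta$ is an atom and $I$ is nonempty and countable. Restricting $I$ to be finite gives $\mathcal{PCO}$. The semantics is as follows.

- An atom holds in $T$ if $T$ is empty or $P_T$ satisfies the inequality.
- $\wedge$ and $\bigsqcup$ are classical conjunction and disjunction.
- $\alpha\supset\varphi$ holds if $\varphi$ holds after the rows falsifying $\alpha$ are discarded.
- $[\mathbf X=\mathbf x]\varphi$ holds if the antecedent is inconsistent, or $\varphi$ holds after the intervention $w$ that it describes. The intervention turns each row of profile $r$ into one of profile $r[w]$.

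Empty multiteams satisfy every formula. We write $\Pr(\alpha)=q$ for $\Pr(\alpha)\ge q\wedge\Pr(\neg\alpha)\ge1-q$. Consequence over causal multiteams of signature exactly $\sigma$, as in Barbero and Virtema (2023), is denoted by $\models_\sigma$.

### 2.4 Causal diagrams

A **diagram** is a directed acyclic graph $G$ on $\mathrm{Dom}$, with parent sets $\mathrm{PA}_V$. Whenever a diagram is involved, we assume that every range contains at least two values, named $0$ and $1$. Let $\mathcal R_G$ be the set of profiles in which each $r_V$ depends only on $\mathrm{PA}_V$.

A **cell** is a pair $c=(V,p)$ with $p\in\mathrm{Ran}(\mathrm{PA}_V)$. A member $r$ of $\mathcal R_G$ is thus an arbitrary choice of a value $r(c)\in\mathrm{Ran}(V)$ for each cell. For $v\in\mathrm{Ran}(\mathrm{Dom})$, we write $V(v)$ for the cell $(V,v{\restriction}\mathrm{PA}_V)$. The outcome of $r$ in a world is computed by **consulting** at most one cell of each variable, in causal order.

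We write $\models_G$ for consequence over the causal multiteams, with hidden variables allowed, whose rows have profiles in $\mathcal R_G$. Every population on $\mathcal R_G$ is induced by such a multiteam: take one hidden variable whose value is the profile.

## 3 The axiom system

### 3.1 Further notation

Consider an occurrence of a literal in a $\mathcal{CO}$ formula. If the counterfactuals above it have consistent antecedents, these compose to a world $w$, inner antecedents overriding outer ones. The occurrence **uses** $w$, unless $w$ assigns a value to its variable. The truth of $\alpha$ at $r$ depends only on the outcomes of $r$ in the worlds used in $\alpha$. Note that $\top$ and $\bot$ use no worlds.

A **prefix** $\pi$ is a finite, possibly empty sequence of operators $\alpha\supset$ and $[\mathbf X=\mathbf x]$. For $\beta\in\mathcal{CO}$, let $\langle\pi\rangle\beta$ be the $\mathcal{CO}$ formula $\neg\pi\neg\beta$.

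Each atom $\eta$ from which a formula $\varphi$ is built lies under a prefix $\pi$, consisting of the operators above it. The formulas $\langle\pi\rangle\top$ and $\langle\pi\rangle\beta$, for $\beta$ an argument of $\Pr$ in $\eta$, are the **events** of $\varphi$.

**Definition 3.1.** The **width** of $\varphi$ is the largest number of worlds used in one of its events. A formula is **experimental** if its width is at most $1$.

Conditional *do* expressions such as $[X=x](Z=z\supset\Pr(Y=y)\ge\epsilon)$ are experimental. So are comparisons such as $\Pr([X=1]Y=1)>\Pr([X=0]Y=1)$. The formula $X=0\supset[X=1]\Pr(Y=1)\ge\epsilon$ has width $2$.

### 3.2 Axioms and rules

Fix a nonempty set $\mathcal R$ of profiles, and let $\|\alpha\|=\{r\in\mathcal R:r\models\alpha\}$. A slash separates premises from conclusion. All numbers are rationals in $[0,1]$.

**Connectives**

- L1. $\varphi,\psi\ /\ \varphi\wedge\psi$.
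- L2. $\varphi\wedge\psi\ /\ \varphi$ and $\varphi\wedge\psi\ /\ \psi$.
- L3. $\varphi_j\ /\ \bigsqcup_{i\in I}\varphi_i$, for $j\in I$.
- L4. $\bot\ /\ \varphi$.
- Rule Cases. If $\Gamma\vdash\bigsqcup_i\psi_i$, and $\Gamma\cup\{\psi_i\}\vdash\varphi$ for every $i$, then $\Gamma\vdash\varphi$.

**Probabilities**

- P1. $\bigsqcup_{q\in[0,1]\cap\mathbb Q}\Pr(\alpha)=q$.
- P2. $\Pr(\top)=1$.
- P3. $\Pr(\alpha)=a,\ \Pr(\beta)=b\ /\ \bot$, when $\|\alpha\|=\|\beta\|$ and $a\ne b$.
- P4. $\Pr(\alpha\wedge\beta)=a,\ \Pr(\alpha\wedge\neg\beta)=b,\ \Pr(\alpha)=d\ /\ \bot$, when $a+b\ne d$.

**Observations and counterfactuals**

- D1. $\pi(\varphi\wedge\psi)\ /\ \pi\varphi\wedge\pi\psi$, and conversely.
- D2. $\pi\bigsqcup_i\varphi_i\ /\ \bigsqcup_i\pi\varphi_i$, and conversely.

**Evaluation.** Let $\eta$ be $\Pr(\beta)\triangleright\epsilon$ or $\Pr(\beta)\triangleright\Pr(\gamma)$. Let $\Sigma$ consist of $\Pr(\langle\pi\rangle\top)=d$ and $\Pr(\langle\pi\rangle\beta)=a$. In the first case put $b=\epsilon d$. In the second, add $\Pr(\langle\pi\rangle\gamma)=b$ to $\Sigma$.

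- E1. $\Sigma\ /\ \pi\eta$, when $d=0$ or $a\triangleright b$.
- E2. $\Sigma,\pi\eta\ /\ \bot$, otherwise.

The relation $\Gamma\vdash\varphi$ is the least one that holds whenever $\varphi\in\Gamma$ and is closed under these axioms and rules. We define $\vdash_k$, for $k\ge1$, in the same way, with all formulas restricted to width at most $k$.

### 3.3 Remarks on the axioms and rules

Only Cases has infinitely many premises, and derivations are countable well-founded trees. The side conditions of P3, P4, E1 and E2 are decidable, since $\mathcal R$ is finite. Axiom P1 plays the part of the rule $\bot^\omega$ of Barbero and Virtema. Causal reasoning about single rows enters through P3.

## 4 Soundness

For a set $W$ of worlds, let $\mathcal A_W$ be the Boolean algebra of the sets $\|\alpha\|$ such that $\alpha$ uses only worlds in $W$. These are the subsets of $\mathcal R$ determined by the outcomes in $W$. A **$k$-event** is a member of some $\mathcal A_W$ with $|W|\le k$.

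**Definition 4.1.** A **$k$-local model** is a rational-valued function $P$ on the $k$-events whose restriction to each $\mathcal A_W$, $|W|\le k$, is a probability measure.

A profile is determined by its outcomes in all worlds. So, once $k$ reaches the total number of worlds, the $k$-local models are exactly the populations on $\mathcal R$.

We write $P(\alpha)$ for $P(\|\alpha\|)$, and define truth for formulas of width at most $k$:

- $P\models\pi(\Pr(\beta)\triangleright\epsilon)$ iff $P(\langle\pi\rangle\top)=0$ or $P(\langle\pi\rangle\beta)\triangleright\epsilon\,P(\langle\pi\rangle\top)$.
- $P\models\pi(\Pr(\beta)\triangleright\Pr(\gamma))$ iff $P(\langle\pi\rangle\top)=0$ or $P(\langle\pi\rangle\beta)\triangleright P(\langle\pi\rangle\gamma)$.
- $P\models\pi(\varphi\wedge\psi)$ iff $P\models\pi\varphi$ and $P\models\pi\psi$.
- $P\models\pi\bigsqcup_i\varphi_i$ iff $P\models\pi\varphi_i$ for some $i$.

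Consequence over $k$-local models is denoted by $\models_k$.

**Lemma 4.2.** If $T$ is nonempty and its rows have profiles in $\mathcal R$, then $T\models\varphi$ iff $P_T\models\varphi$.

*Proof.* Let $T^\pi$ result from performing the operations of $\pi$ in order, where an inconsistent antecedent discards all rows. Then $T\models\pi\psi$ iff $T^\pi\models\psi$. By induction on $\pi$, a row of $T$ satisfies $\langle\pi\rangle\beta$ iff it survives and becomes a row of $T^\pi$ satisfying $\beta$. Hence truth in $T$ obeys the four clauses above. ∎

**Proposition 4.3 (Soundness).** If $\Gamma\vdash_k\varphi$, then $\Gamma\models_k\varphi$.

*Proof.* A local model $P$ falsifies $\bot$, and satisfies $\Pr(\alpha)=q$ iff $P(\alpha)=q$. This gives L4 and P1–P3. In an instance of P4 of width at most $k$, the three sets lie in one algebra $\mathcal A_W$ with $|W|\le k$, on which $P$ is additive. The other rules follow directly from the truth clauses. ∎

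## 5 Completeness

There are uncountably many formulas, but only countably many local models, and each has a finite description. Barbero and Sandu (2024) used such descriptions of multiteams to determine the expressive power of $\mathcal{PCO}^\omega$. Here they replace the Lindenbaum construction.

**Theorem 5.1 (Strong completeness at each width).** Let $\Gamma\cup\{\varphi\}$ be any set of $\mathcal{PCO}^\omega$ formulas of width at most $k$. Then $\Gamma\models_k\varphi$ iff $\Gamma\vdash_k\varphi$.

*Proof.* Assume $\Gamma\models_k\varphi$. List the $k$-events without repetition as $\|\alpha_1\|,\dots,\|\alpha_s\|$, where each $\alpha_i$ uses at most $k$ worlds. For a function $P$ from $k$-events to $[0,1]\cap\mathbb Q$, let

$$\Theta_P=\{\Pr(\alpha_i)=P(\alpha_i):i\le s\}.$$

By P1 and $s$ nested uses of Cases, it suffices to show $\Gamma\cup\Theta_P\vdash_k\varphi$ for every such $P$. Let $\Delta$ range over supersets of $\Theta_P$.

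If $\alpha$ uses at most $k$ worlds, then

$$\Delta\vdash_k\Pr(\alpha)=P(\alpha). \tag{2}$$

To see this, apply Cases to P1 for $\alpha$. Every case with a different value is closed by P3 and L4.

Suppose $P$ is not a $k$-local model. Then either $P(\top)\ne1$, or additivity fails in some $\mathcal A_W$ with $|W|\le k$. We derive $\bot$ from (2), using P2 and P3 in the first case and P4 in the second. Then L4 gives $\varphi$.

Suppose $P$ is a $k$-local model. We claim that, for every $\Delta$ and every $\pi\psi$ of width at most $k$:

(a) if $P\models\pi\psi$, then $\Delta\vdash_k\pi\psi$;

(b) if $P\not\models\pi\psi$ and $\Delta\vdash_k\pi\psi$, then $\Delta\vdash_k\bot$.

We use induction on $\psi$, for all $\pi$ and $\Delta$ simultaneously.

- If $\psi$ is an atom, use (2) with E1 or E2.
- If $\psi$ begins with $\alpha\supset$ or $[\mathbf X=\mathbf x]$, move that operator into $\pi$.
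- If $\psi$ is a conjunction, use D1 with L1 or L2.
- If $\psi=\bigsqcup_i\psi_i$, then (a) follows by L3 and D2. For (b), D2 gives $\Delta\vdash_k\bigsqcup_i\pi\psi_i$. Each $\pi\psi_i$ is false in $P$, so $\Delta\cup\{\pi\psi_i\}\vdash_k\bot$ by the induction hypothesis. Now apply Cases.

If $P\models\varphi$, then (a) gives $\Gamma\cup\Theta_P\vdash_k\varphi$. Otherwise $P$ falsifies a member of $\Gamma$, and (b) and L4 give the same conclusion. The converse is Proposition 4.3. ∎

For a recursive function component $\mathcal F$, choose a $\mathcal{CO}$ formula $\Phi^{\mathcal F}$ stating that $r_V=\mathcal F_V$ for endogenous $V$ and that $r_V$ is constant for exogenous $V$. Let Law be the finite disjunction $\bigsqcup_{\mathcal F}\Pr(\Phi^{\mathcal F})=1$.

**Corollary 5.2 (Strong completeness for $\mathcal{PCO}^\omega$).** Let $\Gamma\cup\{\varphi\}\subseteq\mathcal{PCO}^\omega$ have any cardinality.

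1. With $\mathcal R$ the set of all profiles, $\Gamma\models_\sigma\varphi$ iff $\Gamma\cup\{\mathrm{Law}\}\vdash\varphi$.
2. With $\mathcal R=\mathcal R_G$, $\Gamma\models_G\varphi$ iff $\Gamma\vdash\varphi$.

*Proof.* Apply Theorem 5.1, with $k$ the total number of worlds, and Lemma 4.2. Empty multiteams do not affect consequence. For 1, every nonempty causal multiteam of signature $\sigma$ induces a population satisfying Law. Conversely, a population concentrated on $\|\Phi^{\mathcal F}\|$ is a rational distribution of the exogenous values, and clearing denominators gives a multiteam with function component $\mathcal F$ that induces it. For 2, use the last remark of Section 2.4. ∎

## 6 The number of worlds

From now on $\mathcal R=\mathcal R_G$. Let $\mathrm{wd}(G,\sigma)$ be the least $k\ge1$ such that $\Gamma\models_G\varphi$ implies $\Gamma\vdash_k\varphi$ whenever all of $\Gamma\cup\{\varphi\}$ is experimental. It exists by Corollary 5.2. Let $h(G)$ be the largest number of pairwise adjacent variables in $G$, and let $\tau$ be as in (1).

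### 6.1 A semantic criterion

The **data** of a local model, or of a signed measure on $\mathcal R_G$, is the vector of its values on the $1$-events.

**Lemma 6.1.** We have $\mathrm{wd}(G,\sigma)\le k$ iff every $k$-local model has the data of some population. If this fails, there is a finite set $\Theta$ of experimental $\mathcal{PCO}$ formulas that holds in a $k$-local model, although $\Theta\models_G\bot$.

*Proof.* The truth of experimental formulas depends only on data. So, if the condition holds, $\models_G$ and $\models_k$ agree on them, and Theorem 5.1 applies. If $P$ violates the condition, let $\Theta$ list its data. Then $\Theta\models_G\bot$, while $\Theta\not\vdash_k\bot$ by soundness. ∎

The next result shows that lower bounds on $\mathrm{wd}$ are not an artifact of our choice of rules.

**Proposition 6.2.** Add to the system any axioms and rules that preserve truth in all populations on $\mathcal R_G$ and whose instances have at most $b$ events each, where $b\geq1$. If $bk<\mathrm{wd}(G,\sigma)$, some valid inference between finitely many experimental formulas still has no derivation of width $k$.

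*Proof.* Let $P$ be a $bk$-local model. The events of a new instance of width at most $k$ lie in a single $\mathcal A_W$ with $|W|\le bk$. The restriction of $P$ to $\mathcal A_W$ extends to a population, so the instance preserves truth in $P$. Thus derivations of width $k$ are sound for $bk$-local models, and Lemma 6.1 supplies the inference. ∎

### 6.2 Gluing local distributions

List the variables as $V_1,\dots,V_n$ so that $|\mathrm{Ran}(\mathrm{PA}_{V_i})|$ is nondecreasing. Put $K_i=\bigcap_{j\ge i}\mathrm{PA}_{V_j}$, so that $K_1\subseteq\dots\subseteq K_n$. If $V_i$ is the first member of a set $S$, the minimum in (1) is attained at $V_i$, and the intersection there contains $K_i$. Equality holds for $S=\{V_i,\dots,V_n\}$. Hence

$$\tau=\max_i|\mathrm{Ran}(\mathrm{PA}_{V_i}\setminus K_i)|,$$

and $\tau$ is computable in polynomial time.

For $\kappa\in\mathrm{Ran}(K_i)$, the **block** $B_i(\kappa)$ consists of the cells $(V_i,p)$ such that $p$ extends $\kappa$. The blocks partition the cells, and each has at most $\tau$ members. For $v\in\mathrm{Ran}(\mathrm{Dom})$, let

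$$B(v)=\bigcup_{i\le n}B_i(v{\restriction}K_i).$$

The following is an instance of the extension argument of Vorob'ev (1962).

**Lemma 6.3.** For each $v$, let $P_v$ be a probability distribution of the values of the cells in $B(v)$. Suppose that any two of them agree on their common cells. Then some distribution on $\mathcal R_G$ has all the $P_v$ as marginals, and it can be taken rational if they are. Its data is a fixed linear function of the $P_v$.

*Proof.* We sample the blocks for $i=1,\dots,n$ in turn. Given $\kappa\in\mathrm{Ran}(K_i)$, choose $v$ extending $\kappa$. The blocks $B_j(v{\restriction}K_j)$ with $j\le i$ depend only on $\kappa$, and so does their joint law under $P_v$. Sample $B_i(\kappa)$ from its conditional law given the earlier blocks of this list, using fresh randomness for each $\kappa$. By induction on $i$, the first $i$ blocks of every $B(v)$ have the law prescribed by $P_v$.

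A $1$-event of a world $w$ is a disjoint union of sets

$$\{r: r(V(v))=v(V)\text{ for every $V$ not assigned by }w\}, \tag{3}$$

where $v$ extends $w$. The set (3) says that the outcome in $w$ is $v$. It depends only on cells in $B(v)$, so its probability is read off $P_v$. ∎

### 6.3 Mutually exclusive events

A rational signed measure of total mass $1$ that is nonnegative on all $k$-events gives a $k$-local model. Signed measures are used in a similar way by Abramsky and Brandenburger (2011). Our first example is a causal version of a puzzle of Specker (1960).

**Lemma 6.4.** $\mathrm{wd}(G,\sigma)\ge h(G)$.

*Proof.* We may assume $h=h(G)\ge2$. Let $X_1,\dots,X_h$ be pairwise adjacent, listed in causal order. Let $c_i$ be the cell of $X_i$ in which all parents have value $0$. Let the profile $r^0$ give value $1$ to $c_1,\dots,c_h$ and value $0$ to all other cells. Let $r^i$ differ from $r^0$ only in that $r^i(c_i)=0$. Give weight $\frac1{h-1}$ to each of $r^1,\dots,r^h$, and weight $-\frac1{h-1}$ to $r^0$.

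In any world, the computation on $r^0$ consults at most one of the $c_i$. Indeed, after it consults $c_i$, every later $X_j$ has a parent with value $1$. So any $h-1$ worlds leave some $c_i$ unconsulted, and cannot distinguish $r^0$ from $r^i$. Every $(h-1)$-event therefore has nonnegative weight.

The sets $E_i=\{r:r(c_i)=0\}$ are $1$-events. So is $E_i\cap E_j$ for $i\ne j$, since it says that $X_i=X_j=0$ in the world that sets all other variables to $0$. Each $E_i$ has weight $\frac1{h-1}$, and each $E_i\cap E_j$ has weight $0$. No population has these values, so Lemma 6.1 applies. ∎

### 6.4 Embedding graphs into a diagram

Let $\mathcal P$ be the polytope of the data of real-valued probability distributions on $\mathcal R_G$. For a graph $H$, the **correlation polytope** $\mathrm{COR}(H)$ (Pitowsky, 1991) is the convex hull of the vectors

$$\hat\zeta=\big((\zeta_x)_{x\in V(H)},\ (\zeta_x\zeta_y)_{xy\in E(H)}\big),\qquad\zeta\in\{0,1\}^{V(H)}.$$

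We embed $H$ among the cells by random routing, in the spirit of Marx (2010). We use the local lemma (Erdős and Lovász, 1975; see Alon and Spencer, 2016) in the following form. Suppose that finitely many bad events are determined by independent random choices. Suppose that each has probability at most $p$ and shares a choice with at most $D$ of them, itself included. If $3pD\le1$, then with positive probability none occurs.

**Lemma 6.5 (Embedding).** Let $H$ be a nonempty graph without isolated vertices, of maximum degree at most $\delta\ge2$, with $\ell\le\tau/(108\,\delta n)$ edges. There are profiles $r^\zeta\in\mathcal R_G$ for $\zeta\in\{0,1\}^{V(H)}$, a face $F$ of $\mathcal P$, and a linear map $\Lambda$ such that:

1. the value of each cell in $r^\zeta$ depends on at most one coordinate of $\zeta$;
2. the data of the point mass at $r^\zeta$ lies in $F$, and $\Lambda$ maps it to $\hat\zeta$;
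3. $\Lambda(F)=\mathrm{COR}(H)$.

*Proof.* Let $S=\{A_1,\dots,A_d\}$ attain the maximum in (1), listed so that parents precede children. Since $\tau>1$, we have $d\ge2$. Write $\Pi_j=\mathrm{PA}_{A_j}$ and $K=\bigcap_j\Pi_j$. Let $\Omega$ be the set of full assignments that are $0$ on $K$. Call two cells $(A,p)$ and $(B,q)$ *compatible* if $A\ne B$ and $p,q$ agree on their common variables.

*Step 1: descents.* Given $v,u\in\Omega$ and $0\le j\le d$, let $g_j$ agree with $v$ on $\Pi_{j+1}\cap\dots\cap\Pi_d$ and with $u$ elsewhere. Thus $g_d=v$ and $g_0=u$. The *descent* from $v$ to $u$ is the sequence of cells

$$A_d(g_d),\ A_{d-1}(g_{d-1}),\ \dots,\ A_1(g_1).$$

Since $g_j$ and $g_{j-1}$ agree on $\Pi_j$, we have $A_j(g_j)=A_j(g_{j-1})$. So consecutive cells are compatible, and the descent runs from $A_d(v)$ to $A_1(u)$.

If $v$ and $u$ are independent and uniform on $\Omega$, each $g_j$ is uniform on $\Omega$. Then $A_j(g_j)$ is uniform on a set of $|\mathrm{Ran}(\Pi_j\setminus K)|\ge\tau$ cells.

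*Step 2: routing.* Choose, independently and uniformly in $\Omega$, an assignment $v_x$ for each vertex $x$, and an assignment $u_{x,e}$ for each edge $e$ at $x$. We form $3\ell$ sequences of cells, called walks.

- For each edge $e$ at $x$, the *spoke* $(x,e)$ is the descent from $v_x$ to $u_{x,e}$.
- For each edge $e=xy$, with its ends in a fixed order, the *bridge* of $e$ is the cell $A_1(u_{x,e})$ followed by the descent from $u_{x,e}$ to $u_{y,e}$.

Consecutive cells of a bridge are compatible, and the bridge joins the last cells of the spokes $(x,e)$ and $(y,e)$.

For two walks that involve no common random choice, declare it a bad event that they share a cell. At most $d+3\le3n$ pairs of their positions carry the same variable, so this event has probability at most $3n/\tau$. It involves four choices, each choice is involved in at most $\delta$ walks, and each walk in fewer than $3\ell$ bad events. We may therefore take $D=12\delta\ell$. Since $3\cdot(3n/\tau)\cdot12\delta\ell\le1$, we can fix choices for which no bad event occurs.

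Now two walks can meet only if they are spokes at the same vertex, or a bridge and a spoke of the same edge.

*Step 3: links.* Let $T_x$ be the set of cells on the spokes at $x$. These sets are pairwise disjoint. For each cell of $T_x$ other than $A_d(v_x)$, choose one spoke through it, and *link* the cell to its predecessor on that spoke. This makes $T_x$ a tree.

The bridge of $e=xy$ meets $T_x$ and $T_y$, but no other tree and no other bridge. In the graph formed by its consecutive cells, take a shortest path from $T_x$ to $T_y$. Make the edges of this path links, and assign its interior cells to $x$.

Let $C_x$ consist of $T_x$ and the cells assigned to $x$. The sets $C_x$ are disjoint, each is connected by links, and for each edge $xy$ some link joins $C_x$ to $C_y$.

*Step 4: two values per cell.* Consider a link between $c=(A,p)$ and $(B,q)$ with $A\in\mathrm{PA}_B$. We say that it *demands* the value $q(A)$ of $c$. We claim that each cell receives at most two demands.

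A tree link joins a cell of $A_j$ to its predecessor, a cell of $A_{j+1}$. As $A_{j+1}$ is not a parent of $A_j$, the link makes no demand of the predecessor. So a tree cell receives at most one demand from tree links. It lies on at most one other link, because the bridges are disjoint. An interior cell of a path lies on exactly two links. This proves the claim.

For each $c\in\bigcup_xC_x$, choose two distinct values $c^0,c^1$ that include the demanded ones. Put $r^\zeta(c)=c^{\zeta_x}$ for $c\in C_x$, and $r^\zeta(c)=0$ for all other cells. This gives 1.

*Step 5: the face.* Each set $\{r:r(c)=y\}$ is a $1$-event. So requiring $r(c)\in\{c^0,c^1\}$ almost surely, for all $c\in\bigcup_xC_x$, defines a face $F_1$ of $\mathcal P$. We claim that, on $F_1$, the joint law of two linked cells $c=(A,p)$ and $c'=(B,q)$ is a linear function of the data. Let $w$ be the world $p\cup q$, with $A$ and $B$ left unassigned.

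- If neither variable is a parent of the other, the outcome in $w$ displays both $r(c)$ and $r(c')$.
- Otherwise, say $A\in\mathrm{PA}_B$. For each $y$, the set $\{r:r(c)=q(A),\ r(c')=y\}$ says that $A=q(A)$ and $B=y$ in $w$, so it is a $1$-event. By Step 4, $q(A)$ is one of $c^0,c^1$. The probability for the other value of $c$ is obtained by subtraction from that of $\{r:r(c')=y\}$.

Call $i$ the *bit* of $c$ when $r(c)=c^i$. By the claim, the probability that two linked cells have different bits is a linear function that is nonnegative on $F_1$. Let $F$ be the face of $F_1$, and hence of $\mathcal P$, on which it vanishes for all links inside the sets $C_x$.

Under a distribution with data in $F$, the cells of $C_x$ almost surely share a bit $\zeta_x$. The expectations of $\zeta_x$, and of $\zeta_x\zeta_y$ for edges $xy$, are linear functions of the data. They define $\Lambda$. Then 2 holds and $\Lambda(F)\subseteq\mathrm{COR}(H)$. Equality follows from 2 and convexity. ∎

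### 6.5 Key lemma and conclusion

The graphs that we embed come from the parity contradictions studied by Grigoriev (2001). We need the existence of cubic expanders. There is $\theta\in(0,1]$ such that, for every even $N\ge4$, some simple $3$-regular graph $Q$ on $N$ vertices satisfies $|\partial U|\ge\theta|U|$ whenever $|U|\le N/2$. Here $\partial U$ is the set of edges leaving $U$. (For large $N$ see Bollobás, 1988. For the finitely many others, connectedness suffices.)

Fix such a $Q$, and numbers $b_z\in\{0,1\}$ with odd sum, one for each vertex. The **equation of $z$** is

$$\xi_e+\xi_f+\xi_g\equiv b_z\pmod2,$$

where $e,f,g$ are the edges at $z$. Adding all the equations shows that no $\xi\in\{0,1\}^{E(Q)}$ satisfies them.

**Lemma 6.6.** There is a rational signed measure $\mu$ of mass $1$ on $\{0,1\}^{E(Q)}$ with the following property. For each set $J$ of fewer than $\theta N/4$ edges, the marginal of $\mu$ on $J$ is nonnegative, and it vanishes on assignments violating an equation whose edges lie in $J$.

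*Proof.* Write $b(U)=\sum_{z\in U}b_z$ and $\xi(\partial U)=\sum_{e\in\partial U}\xi_e$, and put

$$\mu(\xi)=2^{-|E(Q)|}\sum_{|U|<N/2}(-1)^{b(U)+\xi(\partial U)}.$$

The marginal on $J$ is $2^{-|J|}$ times the same sum, restricted to the family $\mathcal U$ of those $U$ with $\partial U\subseteq J$. By expansion, the members of $\mathcal U$ have fewer than $N/4$ vertices. So $\mathcal U$ is a group under symmetric difference.

For fixed $\xi$, the summand is a character of this group. The sum is therefore $|\mathcal U|$ if the character is trivial, and $0$ otherwise. If $\xi$ violates the equation of $z$ and $\partial\{z\}\subseteq J$, the character is nontrivial at $\{z\}$. Taking $J=\emptyset$ gives total mass $1$. ∎

**Theorem 6.7 (Number of worlds).** There is an absolute constant $c>0$ such that, for every diagram $G$ on $n$ variables with finite ranges of size at least two,

$$\max\{h(G),\ c\,\tau/n^2\}\ \le\ \mathrm{wd}(G,\sigma)\ \le\ n\tau.$$

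If the parent sets of $G$ are linearly ordered by inclusion, then $\mathrm{wd}(G,\sigma)=h(G)$, and this is the number of variables on a longest directed path.

*Proof.* **Upper bound.** Let $P$ be an $n\tau$-local model. The value of a cell $(V,p)$ is displayed by the world $p$, and $B(v)$ has at most $n\tau$ cells. So $P$ determines a distribution $P_v$ of the cells of $B(v)$, and these distributions agree on common cells. Lemma 6.3 gives a population that agrees with $P$ on every set (3). By additivity within each world, the two have the same data. Now apply Lemma 6.1.

**Linearly ordered parent sets.** Here $\tau=1$ and $B(v)=\{V(v):V\in\mathrm{Dom}\}$. The diagram is transitive: if $A\to B\to C$, then $B\in\mathrm{PA}_C\setminus\mathrm{PA}_B$, so $\mathrm{PA}_B\subseteq\mathrm{PA}_C$. Hence a longest path has $h(G)$ variables.

Group the variables by the length of the longest path ending in them. This gives $h(G)$ classes with no arrow inside a class. The world that sets all variables outside a class according to $v$ displays the cells $V(v)$ of that class. So the previous argument needs only $h(G)$ worlds. Lemma 6.4 gives the reverse inequality.

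**Lower bound.** By Lemma 6.4, only the term $c\tau/n^2$ remains. Put $C=3888$ and $c=\theta/(24C)$. Let $N$ be the largest even integer not exceeding $\tau/(Cn)$. If $N<4$, then $c\tau/n^2<1$ and there is nothing to prove. Otherwise $N\ge\tau/(2Cn)$, so $\theta N/(12n)\ge c\tau/n^2$. It suffices to show that $\mathrm{wd}(G,\sigma)>k$ whenever $k\ge1$ and $3kn<\theta N/4$.

Take $Q$ and $\mu$ as above. Let $H$ have a vertex for each edge and each vertex of $Q$. For each vertex $z$ of $Q$ with edges $e,f,g$, join $z,e,f,g$ pairwise. Then $H$ has maximum degree $6$ and $6N\le\tau/(108\cdot6n)$ edges, so Lemma 6.5 applies.

Extend each $\xi\in\{0,1\}^{E(Q)}$ to $\zeta(\xi)\in\{0,1\}^{V(H)}$ by letting $\zeta_z$ be the majority of $\xi_e,\xi_f,\xi_g$. Let $P$ be the image of $\mu$ under $\xi\mapsto r^{\zeta(\xi)}$.

Each cell of $r^{\zeta(\xi)}$ depends on at most three bits of $\xi$. So the outcomes in any $k$ worlds can be computed by a decision tree that reads at most $3kn$ bits. The preimage of a $k$-event is thus a disjoint union of subcubes, each fixing fewer than $\theta N/4$ bits. By Lemma 6.6, $P$ gives a $k$-local model.

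Suppose that its data belongs to $\mathcal P$. The data is an affine combination of points of the face $F$, so it then belongs to $F$. Applying $\Lambda$, we obtain a probability distribution on $\{0,1\}^{V(H)}$ under which $\hat\zeta$ has the same expectation as under $\mu$.

For each vertex $z$ of $Q$, the function

$$(\zeta_e+\zeta_f+\zeta_g-b_z-2\zeta_z)^2$$

is affine in $\hat\zeta$. At $\zeta(\xi)$ it depends on three bits of $\xi$, and it vanishes when $\xi$ satisfies the equation of $z$. Its expectation under $\mu$ is therefore $0$. Under the probability distribution, all these squares must then vanish almost surely. This yields a solution of all the equations, which is impossible. So no population has the data of $P$, and Lemma 6.1 completes the proof. ∎

The parent sets of an acyclic graph are linearly ordered exactly when it is an **interval order** (Fishburn, 1970). This means that the variables can be given time intervals so that $A\to B$ iff $A$ ends before $B$ begins. Such a diagram records temporal precedence and nothing else.

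**Corollary 6.8.**

1. For fixed $G$, $\mathrm{wd}(G,\sigma)$ is bounded over all choices of ranges iff $G$ is an interval order.
2. The complete diagram on $n$ variables needs exactly $n$ worlds, even when all variables are binary. Thus each width proves experimental inferences, in some diagram, that no smaller width proves.
3. Some diagrams on $n$ binary variables need $2^{n-O(\sqrt n)}$ worlds.

*Proof.* For 1, if two parent sets are incomparable and all ranges have size $m$, then $\tau\ge m$. The other direction of 1, and item 2, follow from the last part of Theorem 6.7.

For 3, let $d=\lfloor\sqrt n\rfloor$ and $s=\lfloor n/d\rfloor-1$. Take $d$ groups of $s$ parentless variables, and variables $Y_1,\dots,Y_d$, where the parents of $Y_j$ are all groups except the $j$-th. Leave any remaining variables isolated. The set $S=\{Y_1,\dots,Y_d\}$ gives $\tau\ge2^{(d-1)s}=2^{n-O(\sqrt n)}$. ∎

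**Example 6.9 (Instrumental variables).** For $Z\to X\to Y$ we have $\tau=\min(|\mathrm{Ran}(Z)|,|\mathrm{Ran}(X)|)$, and so $\mathrm{wd}=\Theta(\tau)$. Here the lower bound holds already for premises that intervene only on the instrument $Z$.

Take an even $N\geq4$ with $4N\le\tau$, and write each equation of $Q$ as four clauses. A clause is a set of three pairs $(e,y)$, asserting that $\xi_e=y$ for at least one of them. Identify the clauses with values of $Z$ and the edges with values of $X$. For each clause $t$, take the premise

$$\Pr\Big([Z=t]\bigvee_{(e,y)\in t}(X=e\wedge Y=y)\Big)=1.$$

No population satisfies these premises, since the cells of $Y$ in any profile of positive probability would satisfy every clause.

Given $\xi$, let $r(Y,e)=\xi_e$. Let $r(X,t)$ be the edge of the first pair of $t$ that $\xi$ satisfies, or of the first pair if there is none. Give all other cells the value $0$. When $9k<\theta N/4$, the decision tree argument shows that the image of $\mu$ is a $k$-local model, and by Lemma 6.6 it satisfies the premises.

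### 6.6 Linear programs

Sharp bounds on an experimental probability, given others, are obtained by optimizing over $\mathcal P$. The standard linear program has one unknown for each of the $\prod_V|\mathrm{Ran}(V)|^{|\mathrm{Ran}(\mathrm{PA}_V)|}$ profiles. The parameter $\tau$ tells us how far this can be reduced.

The **extension complexity** $\mathrm{xc}$ of a polytope is the least number of inequalities in a system of linear equations and inequalities whose solution set maps affinely onto it. It does not increase on passing to faces or affine images. Its relation to treewidth for correlation polytopes is studied by Aboulker et al. (2019).

We use the following theorem of Göös et al. (2018). There are graphs of bounded degree on $N$ vertices whose independent set polytopes have extension complexity $2^{\Omega(N/\log N)}$.

**Theorem 6.10.** Under the assumptions of Theorem 6.7, let $m$ be the largest size of a range. For an absolute constant $c'>0$,

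$$\frac{c'\,\tau}{n\log_2(2\tau)}\ \le\ \log_2\mathrm{xc}(\mathcal P)\ \le\ n(\tau+1)\log_2m.$$

*Proof.* By Lemma 6.3, $\mathcal P$ is a linear image of the set of families $(P_v)$ that agree on common cells. This set is defined by linear equations and the nonnegativity of at most $m^n\cdot m^{n\tau}$ unknowns.

For the lower bound, let $\delta\ge2$ bound the degrees of the graphs just cited, and let $H$ be one of them on $N=\lfloor\tau/(54\delta^2n)\rfloor$ vertices. We may assume that $N$ is large, since otherwise $\mathrm{xc}(\mathcal P)\ge2$ suffices for small $c'$. Delete the isolated vertices of $H$, which lowers the extension complexity by at most $2N$.

The graph has at most $\delta N/2$ edges, so by Lemma 6.5, $\mathrm{COR}(H)$ is an image of a face of $\mathcal P$. The independent set polytope of $H$ is in turn the projection of the face of $\mathrm{COR}(H)$ on which all edge coordinates vanish. ∎

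## 7 Conclusions

We have axiomatized $\mathcal{PCO}^\omega$ over finite signatures. We have also determined, within a factor $O(n^3)$, how many worlds its proofs must combine in order to derive all experimental consequences of a diagram with unrestricted confounding. For a fixed diagram that records only temporal precedence, this number does not depend on the ranges. For every other diagram, it is unbounded as the ranges grow.

The exact value is open when the diagram is not an interval order. It would also be useful to have an analogue of $\tau$ when premises and conclusions may mention only a prescribed list of experiments, as in Example 6.9. Finally, we assumed no independence between hidden causes. Such assumptions make the set of models nonconvex in general, and our arguments do not cover them.
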